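# More Supervision, More Computation: Statistical-Computational Tradeoffs When Wrong Labels Are Corrected

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse Gaussian classification with randomly flipped labels, where a corrector may repair some of the wrong labels before the learner sees them. Without a corrector, Yi et al. (2016) showed that the statistical-computational gap shrinks as the degree of supervision $\alpha$ grows. We show that repairing labels can widen it. Let $s$ be the sparsity, $d$ the dimension, and $\gamma$ the signal-to-noise ratio, taken polynomially small in $s$. We construct corrected labels whose error rate tends to zero. Exhaustive search uses them as well as perfect labels, and needs order $s\log d/\gamma$ samples. Efficient algorithms do no better than with no labels, and need order $s^2\log d/\gamma^2$ samples. More generally, we identify an infinite sequence of exact thresholds in $\alpha$, and between consecutive thresholds we determine the tradeoff between sample size and running time. The computational lower bounds hold for statistical query algorithms and low-degree tests. Explicit algorithms match their sample sizes up to constant factors.

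## 1 Introduction

Training labels are often wrong, and some of the wrong ones are later repaired. Consider $n$ independent points with features $x_i\in\mathbb R^d$ and true labels $z_i\in\{\pm1\}$. Each label is kept with probability $\alpha$ and is otherwise replaced by a fair coin. A *corrector* then repairs any subset it likes of the wrong labels. It never changes a feature or a correct label. We ask how this additional supervision affects the statistical and computational cost of learning.

Yi et al. (2016) analyzed the problem without a corrector. Their two classes are Gaussian, with an $s$-sparse mean difference and signal-to-noise ratio $\gamma$. They found that the sample sizes needed to detect the difference, by arbitrary and by efficient tests, are
$$
\frac{s\log d}{\alpha^2\gamma}\wedge\frac{s\log d}{\gamma^2}
\qquad\text{and}\qquad
\frac{s\log d}{\alpha^2\gamma}\wedge\frac{s^2}{\gamma^2},
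$$
the second up to logarithmic factors. The ratio is about $s$ at $\alpha=0$. It decreases in $\alpha$, and the gap closes once $\alpha\ge\sqrt\gamma$. They concluded that more correct labels bring both better accuracy and cheaper computation, a phenomenon they named "more supervision, less computation."

In this paper we determine how far that principle extends when the additional correct labels need not be chosen at random. The relevant parameter is
$$t=(1-\alpha)/\sqrt\gamma .$$
For odd $k$ and $G\sim N(0,1)$, define the following maximum over nonzero polynomials:
$$
t_k=\max_{\deg p\le k}\frac{\mathbb E[G\,p(G)]}{\mathbb E|p(G)|}. \tag{1.1}
$$
Then $\sqrt{\pi/2}=t_1<t_3<t_5<\cdots$ and $t_k\asymp\sqrt k$. Table 1 summarizes our results.

| Supervision | Arbitrary tests | Efficient tests |
|---|---|---|
| fixed $t<t_1$ | $s\log d/\gamma$ | $s\log d/\gamma$ |
| fixed $t\in(t_{k-2},t_k)$, $k=3,5,\dots$ | $s\log d/\gamma$ | $(s^k/\gamma\wedge s^2/\gamma^2)\log d$ |
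| $t\ge2\sqrt{\log(1/\gamma)}$ | $s\log d/\gamma^2$ | $s^2\log d/\gamma^2$ |

*Table 1: Sample complexity with a corrector, up to constants, for $\gamma=s^{-a}$ and $s\le d^{1/2-\delta}$, with $a,\delta>0$ fixed. The lower bounds in the last column are for statistical query algorithms and low-degree tests.*

There are three main consequences.

(i) *Corrections can destroy tractability.* Fix $t>\sqrt{\pi/2}$ and let $n=Cs\log d/\gamma$ with $C$ large. Before correction, a linear-time test succeeds. After correction, exhaustive search still succeeds, but a statistical query algorithm needs $d^{\Omega(s)}$ queries. The constant $\sqrt{\pi/2}$ is sharp.

(ii) *The gap is not monotone in supervision.* It equals $s$ at $\alpha=0$ and rises to $s/\gamma$, which can be any power of $s$ above the first. At the peak, almost all labels are correct.

(iii) *The gap closes much later.* It closes at $1-\alpha\sim\sqrt{\pi\gamma/2}$, whereas without a corrector it closes at $\alpha\asymp\sqrt\gamma$.

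These results do not contradict the theorems of Yi et al. They show that those theorems depend on the errors being placed at random, and cannot be extended to labels that are at least as correct on every sample.

### 1.1 More Related Work, Our Contribution, and Notation

Unsupervised sparse mixtures are studied by Verzelen and Arias-Castro (2017) and Fan et al. (2018), and a semi-supervised version by Azar and Nadler (2024). Our corrector is a monotone adversary in the sense of Feige and Kilian (2001). Such adversaries are known to hurt in community detection (Moitra et al., 2016; Brennan and Bresler, 2020) and when they insert correctly labeled examples (Larsen et al., 2026). If the true label were a function of the features, a memoryless corrector would give the noise model of Sloan (1988) and Massart and Nédélec (2006). Here the two classes overlap almost completely.

The technically closest works concern Massart halfspaces (Diakonikolas et al., 2022), regression with contaminated responses (Diakonikolas, Gao et al., 2026), and mean estimation with data missing not at random (Diakonikolas, Kane and Pittas, 2026). In the last of these, with $t$ the ratio of contamination to separation, the exponent of the dimension is placed between $\Omega(t^2/\log t)$ and $O(t^2)$. Our efficient test follows the outline of their algorithm: flatten a moment tensor of bounded norm, then examine tails in the resulting directions.

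We use several other known ideas.

- Hidden-direction lower bounds are due to Diakonikolas et al. (2017). Their construction by $L^1$ duality appears in Diakonikolas et al. (2021).
- The correlation argument for statistical queries is from Feldman et al. (2017). Measuring degree in samples is from Brennan et al. (2021).
- For a fixed single-index model, the first nonzero Hermite coefficient governs the efficient sample size (Damian et al., 2024). It gives $s^k$ for sparse directions (Chen et al., 2026).
- Searching over small supports trades time for samples in sparse PCA and sparse tensor PCA (Ding et al., 2024; Choo and d'Orsi, 2021).
- Lemma A.4 is a version, for our model, of the principle of Blanc et al. (2022) that statistical queries neutralize adaptive adversaries.

Our contribution has two parts.

(i) We construct label corrections that preserve the fully supervised statistical rate and force the fully unsupervised computational rate.

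(ii) We find the exact supervision thresholds at which the computational rate changes. Between them we determine the sample complexity up to constants, logarithms included, for budgets ranging from polynomial time to exhaustive search.

**Notation.** We write $\wedge$ and $\vee$ for minimum and maximum, and $\Phi$ for the normal distribution function. For a function on $\mathbb R$, $\|\cdot\|_p$ is the $L^p$ norm under $N(0,1)$. For vectors, $\|\cdot\|$ is the Euclidean norm. The orthonormal Hermite polynomials are $\mathrm{He}_j$. The symmetric tensor $\mathbf H_j(x)$ is defined by $\langle \mathbf H_j(x),w^{\otimes j}\rangle=\mathrm{He}_j(\langle w,x\rangle)$ for unit $w$. Positive constants $c,C$ may change from line to line.

## 2 Background

We first define the statistical model and then the two computational models.

### 2.1 Problem Setup

Let $Z$ be uniform on $\{\pm1\}$ and let
$$X\mid Z\sim N(\mu+Z\Delta/2,\ \Sigma).$$
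The covariance $\Sigma$ is known and has condition number $\kappa$. The vectors $\mu$ and $\Delta$ are unknown. The signal-to-noise ratio is $\rho=\Delta^\top\Sigma^{-1}\Delta$. Put
$$\varepsilon=\frac{1-\alpha}2,\qquad \omega=\frac{\varepsilon}{1-\varepsilon}=\frac{1-\alpha}{1+\alpha}.$$
An independent variable $F\sim\mathrm{Bernoulli}(\varepsilon)$ indicates that the label was flipped. Let $(x_i,z_i,F_i)$ be independent copies of $(X,Z,F)$.

**Definition 2.1 (Corrector).** A corrector sees the parameters and all the triples $(x_i,z_i,F_i)$. It outputs labels $y_i\in\{\pm1\}$ such that $y_i=z_i$ whenever $F_i=0$. The learner observes the pairs $(y_i,x_i)$.

The corrector that repairs nothing gives the model of Yi et al. Our lower bounds need only *memoryless* correctors. Such a corrector has a rule $h:\mathbb R^d\to[-1,1]$, and when $F_i=1$ it draws $y_i$ independently with mean $h(x_i)$. The observations are then i.i.d., and
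$$
\mathbb E[Y\mid X]=f_h(X):=(1-\varepsilon)\,\mathbb E[Z\mid X]+\varepsilon h(X). \tag{2.1}
$$

For $0<\gamma\le1$ we test
$$
H_0:\Delta=0\qquad\text{versus}\qquad H_1:\|\Delta\|_0\le s,\ \ \gamma\le\rho\le1 .
$$
The cap on $\rho$ restricts attention to weak signals, and only strengthens the lower bounds. The *risk* of a test is its largest type-I error plus its largest type-II error, over all parameters and all correctors. We set $\beta=\sqrt\gamma/2$, so that $t=\varepsilon/\beta$.

### 2.2 Computational Model

We use the form of Kearns's (1998) statistical query model adopted by Yi et al.

**Definition 2.2 (Statistical query model).** An algorithm makes $T$ adaptive queries $q:\{\pm1\}\times\mathbb R^d\to[-M,M]$. With $L=\log(2T)$, the oracle may answer $q$ with any number whose distance from $\mathbb Eq(Y,X)$ is at most
$$
\frac{LM}{n}\vee\sqrt{\frac{2L\,[M^2-(\mathbb Eq)^2]}{n}}. \tag{2.2}
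$$

Yi et al. take $L=\log|\mathcal Q|+\log(1/\xi)$, where $\mathcal Q$ is the query space and $2\xi\le1$ is a failure probability. For $T$ distinct queries this is at least $\log(2T)$. Our lower bounds therefore hold in their model.

**Definition 2.3 (Degree).** A statistic has degree at most $D$ if it is a sum of functions, square-integrable under the null, each of which depends on at most $D$ of the $n$ observations.

This class contains all polynomials of degree at most $D$. Our upper bounds are ordinary algorithms that read the sample. We count convex quadratic programming and eigendecomposition as polynomial-time operations.

## 3 Main Results

All lower bounds use $\Sigma=I$ and $\mu=0$. Under the null law $P_0$, the feature is standard Gaussian and the label is an independent fair coin. This requires no corrections. Under the alternative, $\Delta=\sqrt\gamma\,v$, where $v$ is drawn from the uniform distribution $\Pi$ on unit vectors in $\{0,s^{-1/2}\}^d$.

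### 3.1 Information-theoretic Limits

We begin with the lower bound.

**Theorem 3.1.** Let $s\le d^{1/2-\delta}$ for a fixed $\delta>0$. There is $c=c(\delta)$ such that, for large $d$, every test has risk at least $1-d^{-\delta/2}$ when
$$n\le c\,s\log d\cdot\Big(\frac{e^{t^2/4}}{\gamma}\wedge\frac1{\gamma^2}\Big).$$

For the upper bounds, we multiply the features by $\Sigma^{-1/2}$ and rename the center. Then
$$X=\mu+\tfrac12\sqrt\rho\,Zv+N(0,I),$$
where under $H_1$ the unit vector $v$ is proportional to $\Sigma^{-1/2}\Delta$. At the cost of a factor two in sample size, let $\hat\mu$ be the mean of $n$ additional feature vectors.

For a unit vector $w$ and $r\in(0,1]$, put $R=8(1+t)/r$ and $\pi_R=\Phi(-R-2)/2$. Define
$$
\begin{aligned}
\phi_1(w;r)&=\mathbb 1\Big\{\frac1n\sum_i\langle w,x_i-\hat\mu\rangle^2>1+\frac{\beta^2r^2}2\Big\},\\
\phi_2(w;r)&=\mathbb 1\Big\{\frac1n\sum_i(y_i-\varepsilon)\,\mathbb 1\{\langle w,x_i-\hat\mu\rangle\ge R+1\}>\beta\pi_R\Big\}.
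\end{aligned}
$$
The first test ignores the labels. The second looks in the tail for a label bias larger than any corrector can create under $H_0$. Let $\phi=\phi_2$ if $\varepsilon+\beta\le1/8$, and $\phi=\phi_1$ otherwise.

For $1\le\ell\le s$, let $\mathcal A_\ell$ be the union, over sets $S$ of $\ell$ coordinates, of a $1/2$-net of the unit sphere of $\Sigma^{-1/2}\mathbb R^S$. Grids give such a set, of size $d^{O(\ell)}$, in time $d^{O(\ell)}$.

**Theorem 3.2.** There is an absolute constant $C$ such that, for every $\Sigma$, if
$$n\ge C\,s\log d\cdot\Big(\frac{e^{Ct^2}}{\gamma}\wedge\frac1{\gamma^2}\Big),$$
then one of the tests $\max_{w\in\mathcal A_s}\phi(w;1/2)$ and $\max_{w\in\mathcal A_s}\phi_1(w;1/2)$ has risk at most $C/d$.

For bounded $t$, the sample complexity is thus of order $s\log d/\gamma$, as it is with perfect labels.

### 3.2 Computational Limits

Let $U=\beta Z+G$ with $G\sim N(0,1)$ independent of $Z$. For odd $k$, define
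$$
\lambda_k(\gamma)=\max_{\deg p\le k}\frac{\mathbb E[Z\,p(U)]}{\mathbb E|p(U)|},
\qquad
\alpha_k(\gamma)=\frac{1-\lambda_k(\gamma)}{1+\lambda_k(\gamma)} .
$$
Set $\lambda_{-1}=0$ and $\alpha_{-1}=1$. Note that $\alpha\le\alpha_k$ if and only if $\omega\ge\lambda_k$.

**Proposition 3.3.** Let $0<\gamma\le1$ and let $k\ge1$ be odd.

(a) There is an odd maximizer $p_k$. It satisfies $\mathbb E[(Z-\lambda_k\operatorname{sgn}p_k(U))\,q(U)]=0$ for every polynomial $q$ of degree at most $k+1$.

(b) We have $1>\alpha_1>\alpha_3>\cdots$ and $\alpha_k\to0$.

(c) The function $\lambda_k(\gamma)$ is nondecreasing, and $\sqrt\gamma/3\le\lambda_k(\gamma)\le C_k\sqrt\gamma$.

(d) As $\gamma\to0$, $(1-\alpha_k(\gamma))/\sqrt\gamma\to t_k$. The $t_k$ increase strictly, $t_1=\sqrt{\pi/2}$, and $\sqrt k\le t_k\le3\sqrt k+2$.

Our main result is that, for $\alpha_k<\alpha\le\alpha_{k-2}$, a computational budget of $d^{\Theta(\ell)}$ corresponds to the sample size
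$$
N_k(\ell)=\ell\log d\cdot\Big[\frac{(s/\ell)^k}{\gamma}\wedge\frac{(s/\ell)^2}{\gamma^2}\Big].
$$

**Theorem 3.4.** Fix $\delta>0$ and an odd $k\ge1$. There is $c=c(k,\delta)$ such that the following holds for large $d$. Let $1\le\ell\le s\le d^{1/2-\delta}$, $\alpha\le\alpha_{k-2}(\gamma)$ and $n\le cN_k(\ell)$. Then there are memoryless correctors, one for each $v$, with both properties below.

(a) There is an oracle against which every algorithm with $T\le d^{\delta\ell/2}$ queries has risk at least $1-d^{-\delta/2}$.

(b) Every statistic $\Psi$ of degree at most $\delta\ell\log d/(2k)$ satisfies
$$(\mathbb E_\Pi\Psi-\mathbb E_0\Psi)^2\le2d^{-\delta}\operatorname{Var}_0\Psi,$$
where $\mathbb E_\Pi$ is expectation under the alternative with $v\sim\Pi$.

For $k\ge3$, the corrector is explicit:
$$
h(x)=-\frac{\lambda_{k-2}}{\omega}\operatorname{sgn}p_{k-2}(\langle v,x\rangle). \tag{3.1}
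$$
The same law of $(Y,X)$ can be produced by repairing only an $O(\sqrt\gamma)$ fraction of the sample in expectation, whatever the value of $\alpha\le\alpha_{k-2}$; see §A.3.

We now describe the matching test. If the second term in $N_k(\ell)$ is the smaller, we use $\max_{w\in\mathcal A_\ell}\phi_1(w;1/\Lambda)$, where $\Lambda=3\sqrt{\kappa s/\ell}$. Otherwise we take the following steps, whose parameters are set in §A.4.

1. For $1\le j\le k$ and each $\mathbf A=w_1\otimes\cdots\otimes w_j$ with all $w_i\in\mathcal A_\ell$, compute a clipped average $\hat m_{\mathbf A}$ of $y_i\langle\mathbf H_j(x_i-\hat\mu),\mathbf A\rangle$.
2. Find the tensor $\hat{\mathbf M}_j$ of least Frobenius norm with $|\langle\hat{\mathbf M}_j,\mathbf A\rangle-\hat m_{\mathbf A}|\le\tau$ for all $\mathbf A$ of order $j$. Take zero if there is none.
3. Flatten $\hat{\mathbf M}_j$ to a $d\times d^{j-1}$ matrix. Round its $d$ left singular vectors, with both signs, to a fixed finite set.
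4. Reject if $\phi$ rejects in one of these directions.

**Theorem 3.5.** Fix an odd $k\ge1$ and $\zeta\in(0,1)$, and suppose that $\omega\le(1-\zeta)\lambda_k(\gamma)$. There is $C=C(k,\zeta,\kappa)$ such that, for $1\le\ell\le s$ and $n\ge CN_k(\ell)$, this test has risk at most $C/d$. It runs in time $d^{O(k\ell)}\operatorname{poly}(n)$. The test based on $\phi_1$ has this guarantee for every $\alpha$, provided $n\ge C\ell\log d\cdot(s/\ell)^2/\gamma^2$.

Every $\alpha>\alpha_k$ satisfies the hypothesis for some $\zeta$. The thresholds in Theorems 3.4 and 3.5 therefore coincide.

**Corollary 3.6.** Fix $a,\delta>0$ and $t\ge0$, with $t$ different from all $t_j$. Let $s\to\infty$, $s\le d^{1/2-\delta}$, $\Sigma=I$, $\gamma=s^{-a}$ and $\alpha=1-t\sqrt\gamma$. Let $k$ be the least positive odd integer with $t<t_k$. The sample complexities of arbitrary and of efficient tests are, respectively, of order
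$$s^{1+a}\log d\qquad\text{and}\qquad s^{(k+a)\wedge(2+2a)}\log d .$$
If $t\ge3\sqrt{a+2}+2$, the second is the unsupervised rate $s^2\log d/\gamma^2$. If $t>t_1$ and $n=O(s\log d/\gamma)$, a successful statistical query algorithm needs $d^{\Omega(s)}$ queries.

Here and below, upper bounds for efficient tests refer to polynomial time. Lower bounds refer to $d^{O(1)}$ queries and to degree $O(\log d)$.

We can also state the results as boundaries in $\gamma$, which is the form used by Yi et al.

**Corollary 3.7.** Let $\Sigma=I$, $s\le d^{1/2-\delta}$, $s^2\log d=o(n)$ and $n\le s^{O(1)}$. Put $\nu=s\log d/n$. Uniformly in $\alpha\in[0,1]$, the information-theoretic and computational boundaries are
$$
\gamma^*=\sqrt\nu\wedge\Big[\nu+\frac{(1-\alpha)^2}{\log\big(e+(1-\alpha)^2/\nu\big)}\Big],
\qquad
\bar\gamma=\sqrt{s\nu}\wedge\big[\nu+(1-\alpha)^2\big].
$$
That is, the corresponding tests fail when $\gamma$ is of smaller order than the boundary, and succeed when $\gamma$ exceeds a large constant multiple of it.

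Without a corrector, both brackets are replaced by $\nu/\alpha^2$.

### 3.3 Implication for Estimation

The same separation holds for estimating the direction and for classifying a new point. The Bayes error is $\Phi(-\beta)=1/2-\Theta(\sqrt\gamma)$.

**Proposition 3.8.** (a) In the setting of Theorem 3.4(a), with $v\sim\Pi$, any unit vector $\hat w$ output by the algorithm satisfies $\mathbb E\langle\hat w,v\rangle^2\le2d^{-\delta/2}$. Any classifier it outputs has expected error at least $1/2-\sqrt\gamma\,d^{-\delta/2}$ on the true label.

(b) Suppose that $\rho=\gamma$, $t\le\bar t$ and $\varepsilon+\beta\le1/8$. There are $c,C$ depending only on $\bar t$ such that, if $n\ge Cs\log d/\gamma$, the following holds with probability at least $1-C/d$. Some $w\in\mathcal A_s$ has $\phi_2(w;1/2)=1$. Every such $w$ has $\langle w,v\rangle\ge c$, and the classifier $\operatorname{sgn}\langle w,x-\hat\mu\rangle$ has error at most $1/2-c\sqrt\gamma$.

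## A Proofs of the Main Results

Throughout, let
$$m(u)=\tanh(\beta u),\qquad g(u)=e^{-\beta^2/2}\cosh(\beta u).$$
Then $\mathbb E[Z\mid U]=m(U)$, and $g$ is the density of $U$ relative to $N(0,1)$. Since $\beta\le1/2$,
$$
g\ge e^{-1/8},\qquad\|g\|_2^2=\cosh\beta^2\le2,\qquad\|mg\|_2^2=\sinh\beta^2\le\gamma/2. \tag{A.1}
$$

### A.1 Proof of Theorem 3.1

Consider a rule of the form $h(\langle v,x\rangle)$ with $h$ odd, and put $f=(1-\varepsilon)m+\varepsilon h$. By (2.1), the law $P_v$ of one observation has likelihood ratio
$$\mathcal L_v(y,x)=\frac{dP_v}{dP_0}=g(u)\,[1+yf(u)],\qquad u=\langle v,x\rangle.$$
The next lemma is proved in §B.2.

**Lemma A.1.** There is a function $K$ with $\mathbb E_0[(\mathcal L_v-1)(\mathcal L_{v'}-1)]=K(\langle v,v'\rangle)$. If $k\ge1$ and $\mathbb E[f(U)q(U)]=0$ for all polynomials $q$ of degree less than $k$, then
$$0\le K(r)\le\gamma^2r^2+\|fg\|_2^2\,r^k\qquad(0\le r\le1).$$

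For fixed $v$ and $v'\sim\Pi$, the overlap $J=s\langle v,v'\rangle$ satisfies
$$
\mathbb P(J\ge j)\le\binom sj(s/d)^j\le d^{-2\delta j}. \tag{A.2}
$$

Choose $h$ so that $\varepsilon h$ equals $-(1-\varepsilon)m$ clipped to $[-\varepsilon,\varepsilon]$. Then
$$|f(u)|=\big((1-\varepsilon)|m(u)|-\varepsilon\big)_+\le\beta|u|\,\mathbb 1\{|u|>t\}.$$
Hence
$$\|fg\|_2^2\le\beta^2e^{-t^2/4}\,\mathbb E\big[G^2e^{G^2/4}\cosh^2(G/2)\big]\le C\gamma e^{-t^2/4}.$$
Since $f$ is odd, Lemma A.1 applies with $k=1$. For small enough $c$, the assumption on $n$ gives $nK(j/s)\le\delta j\log d$ for $0\le j\le s$. By (A.2),
$$
\chi^2\big(\mathbb E_{v\sim\Pi}P_v^{n},\,P_0^{n}\big)=\mathbb E\,[1+K(J/s)]^n-1\le\sum_{j\ge1}d^{-\delta j}\le2d^{-\delta}.
$$
Total variation is at most $\frac12\sqrt{\chi^2}$, which proves the theorem. ∎

### A.2 Proof of Theorem 3.2

We use two lemmas, proved in §B.3 and §B.4.

**Lemma A.2.** Under $H_1$, we have $v\in\Lambda\operatorname{conv}(\mathcal A_\ell)$. In particular, some $w\in\mathcal A_\ell$ has $\langle w,v\rangle\ge1/\Lambda$. Also, some $w\in\mathcal A_s$ has $\langle w,v\rangle\ge1/2$.

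Call a family of tests indexed by $w\in\mathcal W$ *correct at level $r$* if the following holds for every labeling that a corrector could output. Under $H_0$, none of the tests rejects. Under $H_1$, every test with $\langle w,v\rangle\ge r$ rejects. This event does not depend on the corrector.

**Lemma A.3.** Let $\mathcal W$ be a fixed finite set of unit vectors, and put $L=\log(d|\mathcal W|)$. Each statement below holds with probability at least $1-C/d$.

(a) If $n\ge CL/(r^4\gamma^2)$, the tests $\phi_1(w;r)$ are correct at level $r$.

(b) If $n\ge CLe^{C(1+t^2)/r^2}/\gamma$, the tests $\phi(w;r)$ are correct at level $r$.

Apply Lemma A.3 with $\mathcal W=\mathcal A_s$ and $r=1/2$. Then $L=O(s\log d)$, and Lemma A.2 supplies a direction that rejects under $H_1$. ∎

### A.3 Proof of Theorem 3.4

**The corrector.** For $k=1$, take $h=0$. For $k\ge3$, take (3.1), which is a valid rule because $\omega\ge\lambda_{k-2}$. It gives
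$$f=(1-\varepsilon)\,(m-\lambda_{k-2}\operatorname{sgn}p_{k-2}).$$
By Proposition 3.3(a), $f(U)$ is orthogonal to all polynomials in $U$ of degree less than $k$. For $k=1$ this holds because $f$ is odd. By (A.1) and Proposition 3.3(c), $\|fg\|_2^2\le C_k\gamma$.

Lemma A.1 and the bound $n\le cN_k(\ell)$ now give
$$nK(j/s)\le cC_k\,\ell\log d\cdot\big[(j/\ell)^2+(j/\ell)^k\big].$$
For small enough $c$, it follows that
$$
nK(j/s)\le\frac{\delta}{10}\,j\,\big(1\vee (j/\ell)\big)^k\log d\qquad(0\le j\le s). \tag{A.3}
$$

**Statistical queries.** The oracle answers $\mathbb E_0q$ whenever (2.2) permits it, and otherwise answers the true mean. Fix a query $q$ and write $D_v=\mathbb E_vq-\mathbb E_0q$. Let $\mathcal B$ be the set of $v$ for which the answer $\mathbb E_0q$ is not permitted. We claim that
$$
\Pi(\mathcal B)\le d^{-\delta/2}/T. \tag{A.4}
$$

Suppose not. For $v\in\mathcal B$, the quantity $|D_v|$ exceeds both terms of (2.2). Therefore
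$$
\operatorname{Var}_0q\le M^2-(\mathbb E_0q)^2\le M^2-(\mathbb E_vq)^2+2M|D_v|\le\frac{5n}{2L}D_v^2 .
$$
Also $D_v=\mathbb E_0[(q-\mathbb E_0q)(\mathcal L_v-1)]\neq0$, so $\operatorname{Var}_0q>0$. Multiply this identity by $\operatorname{sgn}D_v$, average over $\mathcal B$, and apply Cauchy–Schwarz. Since $K\ge0$,
$$
\big(\mathbb E[\,|D_v|\mid v\in\mathcal B]\big)^2\le\operatorname{Var}_0q\cdot\mathbb E[K(J/s)\mid v,v'\in\mathcal B].
$$
The last two displays give
$$
2L/5\le\mathbb E[\,nK(J/s)\mid v,v'\in\mathcal B]. \tag{A.5}
$$

Let $j_0=\lfloor2\log T/(\delta\log d)\rfloor$, so that $j_0\le\ell$. By (A.3), the overlaps $j\le j_0$ contribute at most $L/5$ to the right side of (A.5). For $j>j_0$ we have $T\le d^{\delta j/2}$, and hence $1/\Pi(\mathcal B)\le d^{\delta j}$. By (A.2) and (A.3), these overlaps contribute at most
$$\frac{\delta}{10}\log d\sum_{j\ge1}j^{k+1}d^{-\delta j}=o(1).$$
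Since $L\ge\log2$, this contradicts (A.5) for large $d$. So (A.4) holds.

Fix the algorithm's random bits, and consider the $T$ queries it asks under $P_0$. By (A.4), outside a set of $v$ of prior mass at most $d^{-\delta/2}$, it receives the same answers under $P_v$. It then gives the same output. Averaging over the random bits proves (a).

**Low degree.** Expand
$$\prod_{i=1}^n\mathcal L_v(y_i,x_i)=\sum_{I\subseteq\{1,\dots,n\}}\ \prod_{i\in I}\big(\mathcal L_v(y_i,x_i)-1\big).$$
Under the null, terms with different $I$ are orthogonal. Terms with $|I|>D$ are orthogonal to every statistic of degree at most $D$. By Cauchy–Schwarz,
$$
(\mathbb E_\Pi\Psi-\mathbb E_0\Psi)^2\le\operatorname{Var}_0\Psi\cdot\mathbb E\sum_{i=1}^{D}\frac{[nK(J/s)]^i}{i!}.
$$
The sum vanishes when $J=0$. When $J=j\ge1$, (A.3) bounds it by
$$\big(1\vee (j/\ell)\big)^{kD}d^{\delta j/10}\le e^{kDj/\ell}\,d^{\delta j/10}\le d^{\delta j}.$$
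By (A.2), its expectation is at most $2d^{-\delta}$. This proves (b). ∎

**The number of repairs.** With no repairs, $\mathbb E[Y\mid X]=\alpha m$. Repairing exactly the errors with $Z=1$ gives $(1-\varepsilon)m+\varepsilon$, which is at least $f$. So wherever $f\ge\alpha m$, we can obtain $f$ by repairing a suitable random fraction of those errors and no others. The case $f<\alpha m$ is symmetric. Each repair moves $Y$ by $2$. The probability of a repair is therefore $\frac12\mathbb E|f(U)-\alpha m(U)|\le C_k\sqrt\gamma$.

### A.4 Proof of Theorem 3.5

The claim for $\phi_1$ follows from Lemma A.2 and Lemma A.3(a), with $\mathcal W=\mathcal A_\ell$ and $r=1/\Lambda$. It remains to analyze the four-step test when
$$n\ge C\ell\log d\cdot(s/\ell)^k/\gamma .$$
By Proposition 3.3(c), $\varepsilon\le\omega\le C_k\sqrt\gamma$. In particular $t$ is bounded.

The next lemma, proved in §B.5, reduces an arbitrary corrector to a memoryless one.

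**Lemma A.4.** Let $\psi_1,\dots,\psi_N$ be fixed functions with $\mathbb E\psi_a(X)^2\le\sigma^2$. Put $L=\log(dN)$, and let $\bar\psi_a$ be $\psi_a$ clipped at $\pm\sigma\sqrt{n/L}$. With probability at least $1-1/d$, for every labeling that a corrector could output, there is a rule $h$ with
$$\max_a\Big|\frac1n\sum_iy_i\bar\psi_a(x_i)-\mathbb E[f_h(X)\psi_a(X)]\Big|\le C\sigma\sqrt{L/n}.$$

**Step 1: estimating moments.** Condition on $\hat\mu$, and consider the functions $\psi_{\mathbf A}(x)=\langle\mathbf H_j(x-\hat\mu),\mathbf A\rangle$. For this family, $L=O(k\ell\log d)$. By (B.1) below, with probability at least $1-2/d$,
$$\max_{w\in\mathcal A_\ell}|\langle w,\hat\mu-\mu\rangle|\le2\sqrt{L/n}\le1 .$$
By Lemma C.1(c), $\psi_{\mathbf A}$ is a polynomial with bounded coefficients in the $j$ variables $\langle w_i,x-\hat\mu\rangle$. These variables have bounded moments. So $\mathbb E\psi_{\mathbf A}^2\le\sigma^2$ for a constant $\sigma=\sigma(k)$. For the same reason, replacing $\hat\mu$ by $\mu$ changes $\psi_{\mathbf A}$ by at most $C\sqrt{L/n}$ in mean absolute value.

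Let $\hat m_{\mathbf A}$ be the clipped averages of Lemma A.4. Since $|f_h|\le1$, the lemma gives a rule $h$ such that, for all $j$ and $\mathbf A$,
$$
|\hat m_{\mathbf A}-\langle\mathbf M_j,\mathbf A\rangle|\le\tau:=C\sqrt{L/n},
\qquad
\mathbf M_j:=\mathbb E[f_h(X)\mathbf H_j(X-\mu)]. \tag{A.6}
$$

**Step 2: norm and signal.** In this step and the next, assume $H_1$, and define $U,m,g$ with $\rho$ in place of $\gamma$. Thus $U=\langle v,X-\mu\rangle$.

Let $\mathbf A$ be any tensor with $\|\mathbf A\|_F=1$. Change measure to the standard Gaussian, and use $|f_h|\le|m|+\varepsilon$. Cauchy–Schwarz and Lemma C.1(c) give $\langle\mathbf M_j,\mathbf A\rangle\le\|mg\|_2+\varepsilon\|g\|_2$. Hence
$$
\|\mathbf M_j\|_F\le C_1\sqrt\rho. \tag{A.7}
$$

Let $p$ be the odd maximizer for $\lambda_k(\rho)$, scaled so that $\mathbb E|p(U)|=1$. Write $p=\sum_{j=1}^k\hat p_j\mathrm{He}_j$. By (A.1) and Lemma C.1(b), $\|p\|_2\le C_k$. By Proposition 3.3(c), $\omega\le(1-\zeta)\lambda_k(\rho)$. Therefore
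$$
\sum_{j=1}^k\hat p_j\langle\mathbf M_j,v^{\otimes j}\rangle=\mathbb E[f_h(X)p(U)]\ge(1-\varepsilon)\big(\lambda_k(\rho)-\omega\big)\ge\frac{\zeta\sqrt\rho}{6}.
$$
So some $j$ has $|\langle\mathbf M_j,v^{\otimes j}\rangle|\ge2c_1\sqrt\rho$, where $c_1=c_1(k,\zeta)$. Fix this $j$.

By (A.6), $\mathbf M_j$ is feasible for the program defining $\hat{\mathbf M}_j$. Hence $\|\hat{\mathbf M}_j\|_F\le C_1\sqrt\rho$ by (A.7). By Lemma A.2, $v^{\otimes j}/\Lambda^j$ is a convex combination of the tensors in the constraints. Thus
$$|\langle\hat{\mathbf M}_j-\mathbf M_j,v^{\otimes j}\rangle|\le2\tau\Lambda^k\le c_1\sqrt\rho,$$
where the last step uses the assumption on $n$. With $r_0=c_1/C_1$, we obtain
$$|\langle\hat{\mathbf M}_j,v^{\otimes j}\rangle|\ge r_0\|\hat{\mathbf M}_j\|_F>0 .$$

**Step 3: finding and rounding a direction.** Let $Q$ be the flattening of $\hat{\mathbf M}_j$, and let $w_1,\dots,w_d$ be an orthonormal eigenbasis of $QQ^\top$. Then
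$$r_0^2\|Q\|_F^2\le\|Q^\top v\|^2\le\|Q\|_F^2\max_i\langle w_i,v\rangle^2 .$$
So one of the candidates $w=\pm w_i$ has $\langle w,v\rangle\ge r_0$.

The corrector can make the candidates depend on the whole sample. We therefore round them into a fixed set. Let $B$ be the multiple of $\Sigma^{-1/2}$ with eigenvalues in $[1,\sqrt\kappa]$. Then $v=Bb$, where $b$ is $s$-sparse and $\|b\|\le1$.

Given a unit vector $w$, round each coordinate of $Bw$ toward zero to a multiple of $r_0/(2\sqrt s)$. Call the result $\tilde w$. Discard it if it is zero, and otherwise output $w'=B^{-1}\tilde w/\|B^{-1}\tilde w\|$. If $\langle w,v\rangle\ge r_0$, then
$$\langle B^{-1}\tilde w,v\rangle=\langle\tilde w,b\rangle\ge r_0-\frac{r_0}{2\sqrt s}\sum_i|b_i|\ge\frac{r_0}2 .$$
Since $\|B^{-1}\tilde w\|\le\|\tilde w\|\le\sqrt\kappa$, we get $\langle w',v\rangle\ge r:=r_0/(2\sqrt\kappa)$.

**Step 4: verification.** The vector $2\sqrt s\,\tilde w/r_0$ has integer entries, and its squared norm is at most $4\kappa s/r_0^2$. The sum of its absolute entries obeys the same bound. So the set $\mathcal W$ of all possible outputs $w'$ has at most $(2d+1)^{4\kappa s/r_0^2}$ elements.

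Since $t$ is bounded and $n\ge Cs\log d/\gamma$, Lemma A.3(b) applies to $\mathcal W$ at level $r$. Under $H_0$, no candidate causes $\phi(\cdot\,;r)$ to reject. Under $H_1$, the candidate from Step 3 does. The total failure probability is at most $C/d$.

The quadratic programs have $d^{O(k\ell)}$ variables and constraints, and at most $2kd$ candidates are tested. This gives the running time. ∎

### A.5 Proofs of Corollaries 3.6 and 3.7

In both corollaries $s\to\infty$. Any budget of $d^{O(1)}$ queries or degree $O(\log d)$ is covered by Theorem 3.4 with a constant $\ell$, and then $N_k(\ell)\asymp N_k(1)$.

**Corollary 3.6.** The first rate follows from Theorems 3.1 and 3.2. By Proposition 3.3(d), for small $\gamma$ we have $\lambda_{k-2}\le\omega\le(1-\zeta)\lambda_k$, with $\zeta=\zeta(t)>0$. Theorems 3.4 and 3.5 give the second rate.

If $t\ge3\sqrt{a+2}+2$, then $t<t_k\le3\sqrt k+2$ forces $k>a+2$. Finally, if $t>t_1$, then $\alpha\le\alpha_1$ for small $\gamma$. Since $N_3(\ell)\ge(s/\ell)\,s\log d/\gamma$, Theorem 3.4 applies with $k=3$ and $\ell$ a small constant multiple of $s$. ∎

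**Corollary 3.7.** Put $x=(1-\alpha)^2/\nu$, $y=\gamma/\nu$ and $y_0=1+x/\log(e+x)$. Then $t^2=x/y$. The terms $1/\gamma^2$ in Theorems 3.1 and 3.2 give the part $\sqrt\nu$ of $\gamma^*$. We check the other part.

If $y\ge C'y_0$ with $C'$ large, then $e^{Ct^2}\le\sqrt{e+x}=O(y_0)$. Hence $y\ge Ce^{Ct^2}$, and Theorem 3.2 applies. If $y=o(y_0)$, Theorem 3.1 requires $y\le ce^{t^2/4}$. This is clear when $y\le c$. Along any subsequence with $y>c$, we have $x\to\infty$ and $t^2/\log(e+x)\to\infty$, while $y\le1+x$. So it holds there too.

For the computational upper bound, $\phi_1$ succeeds when $\gamma\ge C\sqrt{s\nu}$. If instead $\gamma\ge C[\nu+(1-\alpha)^2]$, then $\omega\le1-\alpha\le\sqrt\gamma/6\le\lambda_1/2$. Theorem 3.5 then applies with $k=\ell=1$.

For the lower bound, let $\gamma=o(\bar\gamma)$ and split into two subsequences.

- If $(1-\alpha)^2\le\nu$, then $\gamma=o(\nu)$, and Theorem 3.4 applies with $k=1$.
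- Otherwise $t\to\infty$, so eventually $\omega\ge\lambda_{k-2}$ for each fixed $k$. Choose an odd $k$ with $n=o(s^k)$. Since $\gamma=o(\sqrt{s\nu})$, we have $n=o(N_k(1))$, and Theorem 3.4 applies. ∎

### A.6 Proof of Proposition 3.8

(a) Fix the random bits. By §A.3, the output equals the output under $P_0$, except on a set of prior mass at most $d^{-\delta/2}$. The matrix $\mathbb E\,vv^\top$ has nonnegative entries and row sums $s/d$. So a fixed unit vector $w$ has $\mathbb E\langle w,v\rangle^2\le s/d$. This gives the first claim.

A classifier $\psi$ has error $(1-a_v)/2$, where
$$a_v=\mathbb E_v[Z\psi(X)]=\mathbb E_0[(mg)(\langle v,X\rangle)\,\psi(X)].$$
By (A.1), $|a_v|\le\sqrt\gamma$ always. For fixed $\psi$, multiply by $\operatorname{sgn}a_v$, average over $v$, and apply Cauchy–Schwarz:
$$(\mathbb E|a_v|)^2\le\mathbb E\sinh(\beta^2\langle v,v'\rangle)\le\gamma s/d .$$
The expected error is thus at least $\frac12-\frac12\sqrt\gamma\,(\sqrt{s/d}+d^{-\delta/2})$, which gives the second claim.

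(b) Work on the event of §B.4, with $\mathcal W=\mathcal A_s$ and $r=1/2$. A rejecting $w$ exists by Lemma A.2. For any rejecting $w$, the upper average in (B.2) exceeds $\beta\pi_R$, so its mean exceeds $\beta\pi_R/2$. By (B.3), that mean is
$$(1-\varepsilon)\,\mathbb E[Z\mathbb 1_{E_w}]\le\beta\langle w,v\rangle_+\,\mathbb E|\langle w,X-\mu\rangle|\le2\beta\langle w,v\rangle_+ .$$
Hence $\langle w,v\rangle\ge\pi_R/4$.

Put $e_w=\langle w,\hat\mu-\mu\rangle\in[-1,1]$. The correlation of the classifier with $Z$ is
$$\Phi(e_w+\beta\langle w,v\rangle)-\Phi(e_w-\beta\langle w,v\rangle)\ge c\sqrt\gamma.$$
This gives the bound on its error. ∎

## B Proofs for Technical Lemmas

### B.1 Proof of Proposition 3.3

(a) We have $\mathbb E[Zp(U)]=\mathbb E[m(U)p(U)]$. The maximum is attained by compactness, and it is positive. Since $m$ is odd and $U$ is symmetric, replacing $p$ by its odd part preserves the numerator and does not increase the denominator. So there is an odd maximizer $p$.

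For $\deg q\le k$, the function
$$\theta\mapsto\lambda_k\mathbb E|(p+\theta q)(U)|-\mathbb E[m(U)(p+\theta q)(U)]$$
is nonnegative and vanishes at zero. It is differentiable there, because $p(U)\ne0$ almost surely. Setting the derivative to zero gives the identity. For $q(u)=u^{k+1}$, the identity holds by parity.

(b) Suppose that $\lambda_k=\lambda_{k+2}$. Then $p_k$ is also a maximizer for degree $k+2$. By the proof of (a), $m-\lambda_k\operatorname{sgn}p_k$ is orthogonal to all polynomials of degree at most $k+2$ under the law of $U$.

Since $m$ is strictly increasing, this function is nonzero almost everywhere. It can change sign only at a root of $p_k$ or at a point where $|m|=\lambda_k$. There are at most $k+2$ such points. So some polynomial of degree at most $k+2$ has the same sign almost everywhere, which contradicts orthogonality.

Next, $\lambda_k<1$ because $|m|<1$. Taking $p(u)=u^k$ gives
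$$\lambda_k\ge\frac{\mathbb E[\tanh(\beta|U|)\,|U|^k]}{\mathbb E|U|^k}\to1\qquad(k\to\infty).$$

(c) Let $\beta<\beta'$, $U'=\beta'Z+G$ and $\theta=\beta/\beta'$. Given $p$, put $\tilde p(u)=\mathbb E\,p(\theta u+\sqrt{1-\theta^2}\,G)$. Then $\mathbb E[Z\tilde p(U')]=\mathbb E[Zp(U)]$, and $\mathbb E|\tilde p(U')|\le\mathbb E|p(U)|$ by Jensen's inequality. This proves monotonicity.

Taking $p(u)=u$ gives $\lambda_k\ge\beta/\sqrt{1+\beta^2}\ge\sqrt\gamma/3$. By (A.1) and Lemma C.1(b),
$$\mathbb E[Zp(U)]\le\|mg\|_2\|p\|_2\le3^k\sqrt\gamma\,\|p\|_1\le e^{1/8}3^k\sqrt\gamma\;\mathbb E|p(U)| .$$

(d) As $\beta\to0$, we have $g\to1$ and $(mg)(u)/\beta\to u$ in Gaussian $L^2$. Norms on polynomials of degree at most $k$ are equivalent, so $\lambda_k/\beta\to t_k$. The stated limit follows from $1-\alpha_k=2\lambda_k/(1+\lambda_k)$.

The arguments for (a) and for strict monotonicity apply to (1.1), with $U=G$ and $m(u)=u$. Hence the $t_k$ increase strictly, and $t_1=1/\mathbb E|G|=\sqrt{\pi/2}$.

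The ratios $r_k=\mathbb E|G|^{k+1}/\mathbb E|G|^k$ increase in $k$ and satisfy $r_kr_{k-1}=k$. So $t_k\ge r_k\ge\sqrt k$. Finally, $\mathbb E[G^2\mathbb 1\{|G|>R\}]\le2^{3/2}e^{-R^2/4}$. Splitting at $|G|=R$ and using Lemma C.1(b) gives
$$\mathbb E[Gp(G)]\le\big(R+2^{3/4}3^ke^{-R^2/8}\big)\|p\|_1 .$$
Take $R=3\sqrt k$ and note that $e^{9/8}>3$. ∎

### B.2 Proof of Lemma A.1

Under $P_0$, the variables $u=\langle v,X\rangle$ and $u'=\langle v',X\rangle$ are standard Gaussians with correlation $r=\langle v,v'\rangle$. The label is an independent sign. The Gaussian moment generating function gives $\mathbb E_0[g(u)g(u')]=\cosh(\beta^2r)$. By Lemma C.1(a),
$$K(r)=\cosh(\beta^2r)-1+\sum_{j\ge0}\big(\mathbb E[f(U)\mathrm{He}_j(U)]\big)^2r^j .$$
The coefficients of the series sum to $\|fg\|_2^2$, and those with $j<k$ vanish. Also $\cosh(\beta^2r)-1\le\gamma^2r^2$. ∎

### B.3 Proof of Lemma A.2

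In every unit direction, a $1/2$-net of a unit sphere has a point with inner product at least $1/2$. This proves the last claim. It also shows that the convex hull of the net contains the ball of radius $1/2$.

Write $v=Bb$ as in §A.4. Split $b$ into at most $2s/\ell$ vectors $b^{(i)}$ with disjoint supports of size at most $\ell$. Each $Bb^{(i)}$ lies in $2\|Bb^{(i)}\|\operatorname{conv}(\mathcal A_\ell)$, and
$$2\sum_i\|Bb^{(i)}\|\le2\sqrt{2\kappa s/\ell}\le\Lambda .$$
So $v\in\Lambda\operatorname{conv}(\mathcal A_\ell)$. Taking the inner product with $v$ gives the remaining claim. ∎

### B.4 Proof of Lemma A.3

Each $\langle w,\hat\mu-\mu\rangle$ is centered and sub-Gaussian with variance proxy at most $2/n$. So with probability at least $1-2/d$,
$$
\max_{w\in\mathcal W}|\langle w,\hat\mu-\mu\rangle|\le2\sqrt{L/n}\le1. \tag{B.1}
$$
Condition on such a $\hat\mu$.

(a) The statistic in $\phi_1$ is an average of i.i.d. variables of bounded sub-exponential norm. Its mean is
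$$1+\rho\langle w,v\rangle^2/4+\langle w,\hat\mu-\mu\rangle^2 .$$
By (B.1), Bernstein's inequality and a union bound, with probability at least $1-2/d$ it lies within $C\sqrt{L/n}$ of $1+\rho\langle w,v\rangle^2/4$ for all $w$. The assumption on $n$ makes this error less than $\beta^2r^2/2$.

(b) If $\varepsilon+\beta>1/8$, then $1/\gamma<16(1+t)^2$. The condition in (b) then implies the one in (a), and $\phi=\phi_1$. So assume that $\varepsilon+\beta\le1/8$.

Let $E_w=\{x:\langle w,x-\hat\mu\rangle\ge R+1\}$. For every corrector, the statistic in $\phi_2$ lies between the two averages
$$
\frac1n\sum_i\big[(1-F_i)z_i\pm F_i-\varepsilon\big]\mathbb 1_{E_w}(x_i). \tag{B.2}
$$
Their summands are i.i.d. and bounded by $2$. Also $\pi_R\ge e^{-C(1+t^2)/r^2}$. By Hoeffding's inequality, with probability at least $1-C/d$, all these averages lie within $\beta\pi_R/2$ of their means.

*Type-I error.* Under $H_0$, the upper average has mean zero. So no test rejects.

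*Type-II error.* Under $H_1$,
$$
\mathbb E[Z\mid\langle w,X\rangle]=\tanh\big(\tfrac12\sqrt\rho\,\langle w,v\rangle\langle w,X-\mu\rangle\big). \tag{B.3}
$$
Suppose that $\langle w,v\rangle\ge r$. On $E_w$ we have $\langle w,X-\mu\rangle\ge R$, so (B.3) is at least $\tanh(8(\varepsilon+\beta))\ge6(\varepsilon+\beta)$. Considering the class $Z=1$ shows that $\mathbb P(X\in E_w)\ge\pi_R$. The lower average therefore has mean at least
$$\big[\tfrac78\cdot6(\varepsilon+\beta)-2\varepsilon\big]\pi_R\ge2\beta\pi_R .$$
So the test rejects. ∎

### B.5 Proof of Lemma A.4

For $\theta\in\mathbb R^N$, put
$$\psi_\theta=\sum_a\theta_a\bar\psi_a,\qquad\Gamma_\theta(X,Z,F)=(1-F)Z\psi_\theta(X)+F|\psi_\theta(X)| .$$
Let $\mathcal K$ be the set of vectors $(\mathbb E[f_h\bar\psi_a])_{a\le N}$, as $h$ ranges over all rules. It is convex. By (2.1), its support function at $\theta$ is $\mathbb E\Gamma_\theta$, attained by $h=\operatorname{sgn}\psi_\theta$.

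Every corrector satisfies $y_i\psi_\theta(x_i)\le\Gamma_\theta(x_i,z_i,F_i)$. By convex duality, the sup-norm distance from the vector of clipped averages to $\mathcal K$ is at most
$$W=\sup_{\sum_a|\theta_a|\le1}\Big[\frac1n\sum_i\Gamma_\theta(x_i,z_i,F_i)-\mathbb E\Gamma_\theta\Big].$$
This variable does not depend on the corrector.

Each map $u\mapsto(1-F_i)z_iu+F_i|u|$ is $1$-Lipschitz and vanishes at zero. By Lemma C.2(a)–(c), with independent uniform signs $e_i$,
$$\mathbb EW\le2\,\mathbb E\max_a\Big|\frac1n\sum_ie_i\bar\psi_a(x_i)\Big|\le C\sigma\sqrt{L/n}.$$
Moreover, $|\Gamma_\theta|\le\sigma\sqrt{n/L}$ and $\mathbb E\Gamma_\theta^2\le\sigma^2$. Lemma C.2(d) gives $W\le C\sigma\sqrt{L/n}$ with probability at least $1-1/d$.

Finally, $|f_h|\le1$ and $\mathbb E|\psi_a-\bar\psi_a|\le\sigma\sqrt{L/n}$. So the clipping can be removed from the expectations. ∎

## C Supporting Lemmas

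We collect the standard results used above.

**Lemma C.1 (Hermite polynomials; Janson, 1997, Chapters 3–5).**

(a) If $G,G'$ are jointly Gaussian, each standard, with correlation $r$, then $\mathbb E[\mathrm{He}_i(G)\mathrm{He}_j(G')]=r^j\mathbb 1\{i=j\}$.

(b) If $\deg p\le k$, then $\|p\|_4\le3^{k/2}\|p\|_2$. By Hölder's inequality, $\|p\|_2\le3^k\|p\|_1$.

(c) If $X\sim N(0,I)$, then $\mathbb E\langle\mathbf H_j(X),\mathbf A\rangle^2\le\|\mathbf A\|_F^2$ for every tensor $\mathbf A$. For unit vectors $w_i$, the function $\langle\mathbf H_j(x),w_1\otimes\cdots\otimes w_j\rangle$ is a polynomial of degree $j$ in the variables $\langle w_i,x\rangle$, with coefficients bounded in terms of $j$.

**Lemma C.2 (Empirical processes; Boucheron et al., 2013, Chapters 2, 11 and 12).** Let $\xi_1,\dots,\xi_n$ be i.i.d., and let $e_i$ be independent uniform signs. Let $\mathcal G$ be a separable class of functions that contains zero, with absolute values at most $b$ and variances at most $\sigma^2$. Put $W=\sup_{\Gamma\in\mathcal G}[n^{-1}\sum_i\Gamma(\xi_i)-\mathbb E\Gamma]$.

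(a) (Symmetrization) $\mathbb EW\le2\,\mathbb E\sup_\Gamma n^{-1}\sum_ie_i\Gamma(\xi_i)$.

(b) (Contraction) If the maps $\varphi_i$ are $1$-Lipschitz and vanish at zero, and $A\subset\mathbb R^n$ is bounded, then $\mathbb E\sup_{u\in A}\sum_ie_i\varphi_i(u_i)\le\mathbb E\sup_{u\in A}\sum_ie_iu_i$.

(c) (Bernstein) If $\mathcal G$ is finite, then $\mathbb EW\le C\big(\sigma\sqrt{\log|\mathcal G|/n}+b\log|\mathcal G|/n\big)$.

(d) (Talagrand–Bousquet) For $L>0$, with probability at least $1-e^{-L}$, we have $W\le2\,\mathbb EW+\sigma\sqrt{2L/n}+CbL/n$.
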